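\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{\sc When to Change Premiums: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer observes a compound Poisson claim process. At a hidden time with an
exponential prior, the arrival rate moves to one of two values, and the claim size
law changes to one that is absolutely continuous with respect to the old law. For
a linear delay cost, Bayraktar and Poor showed that the earliest Bayes optimal
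alarm is the time at which a two-dimensional odds process enters a convex set. We
give a short proof, valid for any two positive rates, based on Fatou's lemma and
the strong Markov property of the claims. It uses no successive approximation,
martingale or compactness argument. We also determine exactly when their explicit
straight-line rule is optimal from every initial state. The answer includes a
condition on the claim sizes that their statement omits.
\end{abstract}

\section{Introduction}

The claims received by an insurer up to time $t$ are commonly described by a
compound Poisson process
\[
X_t=X_0+\sum_{n:\,\sigma_n\le t}Y_n ,
\]
where the arrival times $\sigma_n$ have rate $\mu>0$ and the sizes $Y_n$ have law
$\beta_0$ on $\R^d\setminus\{0\}$. A premium computed from $(\mu,\beta_0)$ has to
be revised when these characteristics change. Suppose that at a hidden time
$\theta$ the rate becomes $\Lambda$ and the size law becomes $\beta_1\ll\beta_0$.
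The variables $\theta$ and $\Lambda$ are independent, with
\[
\P\{\theta=0\}=\pi,\qquad \P\{\theta>t\}=(1-\pi)e^{-\lambda t},\qquad
\P\{\Lambda=\mu_i\}=p_i\quad(i=1,2).
\]
Here $\pi\in[0,1)$, the numbers $\lambda,\mu_i,p_i$ are positive, and $p_1+p_2=1$.
Given $c>0$, the insurer looks for a stopping time $\tau$ of the claims that
minimizes
\begin{equation}\label{eq:risk}
R_\tau(\pi)=\P\{\tau<\theta\}+c\,\E(\tau-\theta)^+ .
\end{equation}

For a simple Poisson process and a known new rate, this problem goes back to
Galchuk and Rozovskii \cite{GR} and was solved by Peskir and Shiryaev \cite{PS02}.
Claim sizes were added by Gapeev \cite{Ga} and by Dayanik and Sezer \cite{DS}, and
a random new rate by Bayraktar, Dayanik and Karatzas \cite{BDK}. Bayraktar and Poor
\cite{BP} combined the two features and treated the case $\mu_i=\mu+i$. Their
solution \cite[Proposition 6.3 and Corollary 6.2]{BP} says that the smallest
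optimal stopping time is the first time that a pair of odds processes is on or
above a decreasing convex curve. This is the theorem that we prove again
(Theorem~\ref{thm:main}), for arbitrary $\mu_1,\mu_2>0$.

The proof in \cite{BP}, much of which is deferred to \cite{BDK}, follows the
method of Gugerli \cite{Gu} and Davis \cite{Da}. The problem is truncated at the
$n$th claim, and the truncated values are identified with the iterates of an
integral operator by means of $\eps$-optimal rules. One then passes to the limit
and proves a martingale identity for the limit function. The general theory of
optimal stopping offers a second route, through the Snell envelope \cite{PS06} or
the lighter value families of Kobylanski and Quenez \cite{KQ}. It needs the
supermartingale property of the value and a limit of approximately optimal times.
Pennanen and Perkki\"o \cite{PP} obtain existence without the Snell envelope, from
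weak-star compactness of randomized stopping times and an extreme point theorem.

Our proof needs none of these constructions. The excess cost of the minimum of two
stopping times is at most the sum of their excess costs. So if $\tau_k$ is within
$2^{-k}$ of the optimum, then $\liminf_k\tau_k$ is optimal. Once an optimal time
is known to exist, two restarts of the process identify the smallest one. The
whole argument is in Section~\ref{sec:proof}.

The ingredients have a history. The summable-error device is familiar from proofs
of the Hahn decomposition; see \cite[Lemma 6.5]{BIS} for a version for submodular
set functions. Lattice methods in optimization go back to Topkis \cite{To} and
have been used in games of stopping \cite{DFFN}. Our restart lemma is a form of
the dynamic programming principle, proved by freezing the past as in \cite{CP}.
What we contribute is the observation that these two elementary steps can replace
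the constructions above.

Bayraktar and Poor also give an explicit rule for $\lambda+c\ge2$ and bounds for
the other parameters \cite[Propositions 5.1--5.4]{BP}. Their proofs use the
assertion that the odds can only jump upward. This can fail when
$\beta_1\ne\beta_0$, and the explicit rule is then not optimal
(Remark~\ref{rem:example}). We give a necessary and sufficient condition for that
rule to be optimal from every initial state, and we recover the bounds under the
assumption of upward jumps. In each case one differential identity replaces the
analysis of the phase plane. Theorem~\ref{thm:main} needs no assumption on the
direction of the jumps. All references to \cite{BP} are to its arXiv version.

Sections~\ref{sec:ref} and~\ref{sec:odds} set up the model and reduce it to an
optimal stopping problem. Section~\ref{sec:bounds} contains the bounds and the
explicit rule. Section~\ref{sec:main} proves the main theorem and then deduces the
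approximation scheme of \cite{BP}. A reader interested only in optimality can go
from Section~\ref{sec:odds} directly to Section~\ref{sec:main}.

\section{The Reference Measure}\label{sec:ref}

Let $\Omega$ be the set of claim histories $(\sigma_n,Y_n)_{n\ge1}$, with
$0<\sigma_1<\sigma_2<\cdots$ and finitely many claims in each bounded interval.
Finite histories, including the empty one, are allowed. We put $\sigma_n=\infty$
if there are fewer than $n$ claims, and $\sigma_0=0$. Let $\F_t$ consist of the
measurable sets determined by the claims in $(0,t]$. This is the natural
filtration of $X$. Let $\St$ be the set of its stopping times, with values in
$[0,\infty]$.

Two histories that agree on $(0,t]$ agree a little longer. The filtration is
therefore right-continuous, and $\St$ is closed under countable infima and
suprema. Also, every history agrees with the empty one before $\sigma_1$. Hence,
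if $t$ is the value of $\tau\in\St$ on the empty history, then
\begin{equation}\label{eq:first}
\tau=t\ \text{ on }\{\sigma_1>t\},\qquad \tau\ge\sigma_1\ \text{ on }\{\sigma_1\le t\}.
\end{equation}

Let $\P_0$ be the law of the claims when no change occurs. We use two standard
facts about compound Poisson processes. The first is the \emph{strong Markov
property}: if $\sigma\in\St$, then on $\{\sigma<\infty\}$ the history
$\vartheta_\sigma\omega$ of the claims strictly after $\sigma$, with the clock
reset to zero, is $\P_0$-independent of $\F_\sigma$ and has law $\P_0$. The second
is the \emph{likelihood ratio formula}: given $\theta=s\le t$ and $\Lambda=\mu_i$,
the law of the claims on $\F_t$ has $\P_0$-density
\[
L^i_{s,t}=e^{-(\mu_i-\mu)(t-s)}\prod_{s<\sigma_n\le t}\ell_i(Y_n),
\qquad\text{where}\quad \ell_i=\frac{\mu_i}{\mu}\,\frac{d\beta_1}{d\beta_0}.
\]
In particular $\E_0L^i_{s,t}=1$.

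\section{The Odds Process as a Sufficient Statistic}\label{sec:odds}

We recall the reduction used in \cite{BDK,BP}. For $\phi\in\R_+^2$, write
$|\phi|=\phi_1+\phi_2$ and $g(\phi)=|\phi|-\lambda/c$. The odds process
$\Phi=(\Phi^1,\Phi^2)$ started from $\phi$ is
\begin{equation}\label{eq:Phi}
\Phi^i_t=\phi_i\,e^{\lambda t}L^i_{0,t}
+\lambda p_i\int_0^te^{\lambda(t-s)}L^i_{s,t}\,ds .
\end{equation}
A claim of size $y$ multiplies $\Phi^i$ by $\ell_i(y)$, and between claims
\begin{equation}\label{eq:ode}
\frac{d}{dt}\Phi^i_t=\lambda p_i+(\lambda+\mu-\mu_i)\Phi^i_t .
\end{equation}
Thus $(\Phi_{\sigma+t})_{t\ge0}$ is the odds process started from $\Phi_\sigma$
and driven by $\vartheta_\sigma\omega$. Define
\begin{equation}\label{eq:V}
F(\phi,\tau)=\E_0\int_0^\tau e^{-\lambda t}g(\Phi_t)\,dt\in[-1/c,\infty],
\qquad V(\phi)=\inf_{\tau\in\St}F(\phi,\tau)\in[-1/c,0].
\end{equation}

Take $\phi_i=p_i\pi/(1-\pi)$. Conditioning on $(\theta,\Lambda)$ gives
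\[
\P\{\tau<\theta\}=(1-\pi)\E_0e^{-\lambda\tau},\qquad
\P\{\theta\le t<\tau\}=(1-\pi)e^{-\lambda t}\,\E_0\big[1_{\{t<\tau\}}|\Phi_t|\big].
\]
The integral of the second expression over $t$ is $\E(\tau-\theta)^+$. Therefore
\[
R_\tau(\pi)=(1-\pi)\big(1+cF(\phi,\tau)\big),
\]
and minimizing \eqref{eq:risk} is a case of \eqref{eq:V}. The problem studied in
\cite{BP} is \eqref{eq:V} with $\mu_i=\mu+i$ and $(p_1,p_2)=(2-m,m-1)$.

If $\tau$ is bounded, \eqref{eq:Phi} shows that $F(\cdot,\tau)$ is a finite affine
function with nonnegative slopes. For any $\tau$, monotone convergence applied to
each of the two terms of $g$ gives $F(\phi,\tau\wedge k)\to F(\phi,\tau)$. Hence
\begin{equation}\label{eq:affine}
V\ \text{is the infimum of the affine functions}\ F(\cdot,\tau),\quad
\tau\in\St\ \text{bounded}.
\end{equation}
This is the classical source of convexity in Bayesian sequential problems
\cite{ABG}. It shows that $V$ is concave, upper semicontinuous and nondecreasing
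in each coordinate. Put
\[
\Gamma=\{\phi\in\R_+^2:V(\phi)=0\},\qquad \tau^*=\inf\{t\ge0:\Phi_t\in\Gamma\}.
\]
The set $\Gamma=\{V\ge0\}$ is closed and convex, and $\Gamma+\R_+^2\subset\Gamma$.
Since $\Gamma$ is closed and $\Phi$ is adapted and continuous on each
$[\sigma_n,\sigma_{n+1})$, we have $\tau^*\in\St$, and $\Phi_{\tau^*}\in\Gamma$ on
$\{\tau^*<\infty\}$.

\section{Bounds on the Stopping Region and an Explicit Rule}\label{sec:bounds}

Nothing in this section assumes that an optimal stopping time exists. We begin
with bounds that hold for all parameters.

\begin{lemma}\label{lem:bounds}
Let $\kappa=\max\{\mu_1,\mu_2,\lambda+\mu\}$. Then
$\{|\phi|\ge\kappa/c\}\subset\Gamma\subset\{|\phi|\ge\lambda/c\}$, and
$\E_0\tau^*<\infty$.
\end{lemma}

\begin{proof}
If $g(\phi)<0$, then $F(\phi,t\wedge\sigma_1)<0$ for small $t>0$, so
$\phi\notin\Gamma$. For the other inclusion, let $\tau\in\St$ and let $t$ be as in
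\eqref{eq:first}. Keeping only the contributions made before the first claim, we
get
\begin{align*}
F(\phi,\tau)&=\E_0\int_0^\tau e^{-\lambda s}|\Phi_s|\,ds-\frac{1-\E_0e^{-\lambda\tau}}{c}\\
&\ge\sum_i\phi_i\int_0^te^{-\mu_is}\,ds-\frac{1-e^{-(\lambda+\mu)t}}{c}
\ \ge\ \Big(\frac{|\phi|}{\kappa}-\frac1c\Big)(1-e^{-\kappa t}).
\end{align*}
This is nonnegative when $|\phi|\ge\kappa/c$.

Next, there are $T,\delta>0$ such that $\P_0\{\Phi^1_T\ge\kappa/c\}\ge\delta$ for
$\phi=0$, and hence for every $\phi$. If $\mu_1\le\mu$, a long period without
claims achieves this, by \eqref{eq:ode}. If $\mu_1>\mu$, take $T=2$, no claims in
$(0,1]$, and many claims in $(1,2]$, all with $d\beta_1/d\beta_0\ge1$. Each of
them multiplies $\Phi^1$ by at least $\mu_1/\mu$. Restarting at the multiples of
$T$ gives $\P_0\{\tau^*>nT\}\le(1-\delta)^n$.
\end{proof}

In particular $\tau^*\ge\tau^l$, where $\tau^l=\inf\{t\ge0:g(\Phi_t)\ge0\}$.
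Whether this lower bound is optimal depends on the condition
\begin{equation}\label{eq:up}
\ell_1\ge1\quad\text{and}\quad\ell_2\ge1\qquad\beta_0\text{-almost surely},
\end{equation}
which says that no claim lowers the odds. It holds, for example, when
$\beta_1=\beta_0$ and $\mu_1,\mu_2\ge\mu$. The sufficiency part of the next result
is an instance of the monotone case of optimal stopping \cite{CRS}; see \cite{CI}
for its use in another multidimensional disorder problem.

\begin{proposition}\label{prop:explicit}
The rule $\tau^l$ is optimal for every $\phi\in\R_+^2$ if and only if
\eqref{eq:up} holds and $\lambda+c\ge\max\{\mu_1,\mu_2\}-\mu$. In that case
$\Gamma=\{g\ge0\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:ode}, between claims
\begin{equation}\label{eq:monotone}
\frac{d}{dt}\big[e^{ct}g(\Phi_t)\big]=e^{ct}\sum_i(\lambda+c+\mu-\mu_i)\,\Phi^i_t .
\end{equation}
Under the two conditions, $e^{ct}g(\Phi_t)$ is therefore almost surely
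nondecreasing. So $g(\Phi_t)$ is negative before $\tau^l$ and nonnegative from
then on, and $\tau^l$ minimizes the integral in \eqref{eq:V} path by path. With
Lemma~\ref{lem:bounds}, this also gives $\Gamma=\{g\ge0\}$.

Conversely, suppose that a condition fails for the index $i$. Start from the point
$\phi$ with $\phi_i=\lambda/c$ and other coordinate zero. Then $\tau^l=0$, so it
suffices to find a rule of negative cost. If $\lambda+c<\mu_i-\mu$, then
$t\wedge\sigma_1$ is such a rule for small $t>0$, by \eqref{eq:monotone}.

If instead $\beta_0\{\ell_i<1\}>0$, then for some $\eps>0$ the set
\[
B=\{y:g(\ell_1(y)\phi_1,\ell_2(y)\phi_2)\le-2\eps\}
\]
has positive $\beta_0$-measure. The functions $\ell_1,\ell_2$ are proportional, so
both are bounded on $B$. By \eqref{eq:ode} there is then an $h>0$ such that, on
$\{\sigma_1\le h,\,Y_1\in B\}$, we have $g(\Phi)\le-\eps$ from $\sigma_1$ until
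$(\sigma_1+h)\wedge\sigma_2$. For $t\le h$, stop at $(\sigma_1+h)\wedge\sigma_2$
on $\{\sigma_1\le t,\,Y_1\in B\}$, and at $t\wedge\sigma_1$ otherwise. Since
$g(\phi)=0$, this rule costs at most
\[
O(t^2)-\eps\,\beta_0(B)\,e^{-\lambda t}(1-e^{-\mu t})\int_0^he^{-(\lambda+\mu)s}\,ds,
\]
which is negative for small $t>0$.
\end{proof}

\begin{remark}\label{rem:example}
For $\mu_i=\mu+i$, the three cases of \cite[Proposition 5.1]{BP} together say that
$\lambda+c\ge2$. Condition \eqref{eq:up} is used in the proof there but is not
among the hypotheses, and the statement is false without it. Take $\mu=1$,
$\lambda=2$ and $c=1$. Let the claims have size $1$ or $2$, with
$\beta_0=(\frac12,\frac12)$ and $\beta_1=(\frac18,\frac78)$. Then
$\ell_1(1)=\frac12$ and $\ell_2(1)=\frac34$, so the last paragraph of the proof
applies at every point of the line $g=0$. In particular, for the prior
$\pi=\frac23$ the rule $\tau^l=0$ is not optimal.
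\end{remark}

\begin{proposition}\label{prop:rest}
Assume \eqref{eq:up}, $\mu_i=\mu+i$ and $\lambda+c<2$. Let $x(t,\phi)$ be the path
of $\Phi$ on the empty history, and put $a=\lambda(2-\lambda-c)/c$ and
$b=\lambda p_1+(\lambda-1)a$.
\begin{enumerate}
\item[(i)] If $b>0$, then $\Gamma$ contains $\{\phi_1\ge a,\ g(\phi)\ge0\}$ and
$\{|\phi|\ge\xi\}$, where
\[
\xi=\frac{\lambda}{c}+\int_0^\infty e^{(2-\lambda)s}\big(a-x_1(s,0)\big)^+ds<\infty .
\]
\item[(ii)] If $b\le0$, then $\Gamma$ contains
$\{g(\phi)\ge0,\ \phi_1+p_1+\tfrac12(\phi_2+p_2)\ge1/c\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
As in \cite{BP}, we compare $\Phi$ with $x$. By \eqref{eq:up},
$\Phi_t\ge x(t,\phi)$ almost surely. So $\phi\in\Gamma$ whenever
$G(t)=\int_0^te^{-\lambda s}g(x(s,\phi))\,ds$ is nonnegative for all $t$. By
\eqref{eq:ode},
\begin{equation}\label{eq:second}
e^{(2-\lambda)t}g(x(t,\phi))=g(\phi)+\int_0^te^{(2-\lambda)s}\big(x_1(s,\phi)-a\big)\,ds,
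\end{equation}
and $b$ is the velocity of $x_1$ at the level $a$.

If $b>0$, the velocity is positive on $[0,a]$. So $x_1$ enters $[a,\infty)$ in
finite time and stays there. Since also $x_1(s,\phi)\ge x_1(s,0)$, the right side
of \eqref{eq:second} is nonnegative on both sets in (i).

If $b\le0$, then $x_1$ cannot leave $[0,a]$. So \eqref{eq:second} is first
nondecreasing and then nonincreasing, where either phase may be absent. When
$g(\phi)\ge0$, it changes sign at most once, from positive to negative, and thus
$G\ge\min\{0,G(\infty)\}$. Integrating \eqref{eq:ode} against $e^{-\lambda t}$
gives $G(\infty)=\phi_1+p_1+\frac12(\phi_2+p_2)-1/c$.
\end{proof}

Part (i) gives the bounds of \cite[Propositions 5.2 and 5.4]{BP}, and part (ii)
gives those of \cite[Proposition 5.3]{BP}. By Lemma~\ref{lem:bounds}, the points
at which these sets meet the line $g=0$ lie on the boundary of $\Gamma$.

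\section{The Smallest Optimal Stopping Time and Its Boundary}\label{sec:main}

We return to arbitrary $\mu_1,\mu_2>0$ and $\beta_1\ll\beta_0$. Condition
\eqref{eq:up} is not assumed.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\phi\in\R_+^2$, the time $\tau^*$ is optimal in
\eqref{eq:V}, and every optimal $\tau\in\St$ satisfies $\tau\ge\tau^*$,
$\P_0$-almost surely.
\item[(b)] The function $V$ is concave, nondecreasing and continuous on $\R_+^2$.
There is a continuous, convex, nonincreasing function $\gamma:\R_+\to\R_+$ such
that
\[
\Gamma=\{\phi\in\R_+^2:\phi_2\ge\gamma(\phi_1)\},\qquad
(\lambda/c-u)^+\le\gamma(u)\le(\kappa/c-u)^+ .
\]
\end{enumerate}
\end{theorem}

\subsection{Optimality}\label{sec:proof}

Part (a) follows from two lemmas. Fix $\phi\in\R_+^2$.

\begin{lemma}\label{lem:exist}
The infimum in \eqref{eq:V} is attained.
\end{lemma}

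\begin{proof}
Let $\Delta(\tau)=F(\phi,\tau)-V(\phi)\ge0$. On each history, the numbers
$\rho\wedge\tau$ and $\rho\vee\tau$ are $\rho$ and $\tau$ in some order. Hence
\begin{equation}\label{eq:sub}
\Delta(\rho\wedge\tau)\le\Delta(\rho\wedge\tau)+\Delta(\rho\vee\tau)
=\Delta(\rho)+\Delta(\tau).
\end{equation}
The map $t\mapsto\int_0^te^{-\lambda s}g(\Phi_s)\,ds$ is continuous from
$[0,\infty]$ to $[-1/c,\infty]$. By Fatou's lemma, every pointwise convergent
sequence in $\St$ therefore satisfies
\begin{equation}\label{eq:fatou}
\Delta\big(\lim_k\rho_k\big)\le\liminf_k\Delta(\rho_k).
\end{equation}
Choose $\tau_k\in\St$ with $\Delta(\tau_k)\le2^{-k}$. By \eqref{eq:sub} and
\eqref{eq:fatou}, $\Delta(\inf_{k>n}\tau_k)\le2^{-n}$. Letting $n\to\infty$ and
using \eqref{eq:fatou} again, we obtain $\Delta(\liminf_k\tau_k)=0$.
\end{proof}

\begin{lemma}\label{lem:restart}
For every $\sigma\in\St$,
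\begin{equation}\label{eq:restart}
\inf_{\tau\in\St,\ \tau\ge\sigma}\E_0\int_\sigma^\tau e^{-\lambda t}g(\Phi_t)\,dt
=\E_0\big[e^{-\lambda\sigma}V(\Phi_\sigma)\big],
\end{equation}
where both random variables are taken to be zero on $\{\sigma=\infty\}$.
\end{lemma}

\begin{proof}
Let $\tau\ge\sigma$, and freeze the history up to $\sigma<\infty$. This fixes
$\sigma$ and $\Phi_\sigma$, and makes $\rho=\tau-\sigma$ a measurable function of
$\vartheta_\sigma\omega$. Whether $\rho\le t$ depends only on the claims up to
$\sigma+t$, so this function belongs to $\St$. By the strong Markov property and
Fubini's theorem, the conditional expectation of the integral given $\F_\sigma$ is
$e^{-\lambda\sigma}F(\Phi_\sigma,\rho)\ge e^{-\lambda\sigma}V(\Phi_\sigma)$. This
proves ``$\ge$''.

The coefficients of the affine functions in \eqref{eq:affine} form a subset of
$\R^3$. Choosing a countable dense subset of it, we get bounded stopping times
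$\rho_1=0,\rho_2,\rho_3,\dots$ with $V=\inf_kF(\cdot,\rho_k)$. Fix $K$. At time
$\sigma$, select the first $k\le K$ that minimizes $F(\Phi_\sigma,\rho_k)$, and
stop at $\sigma+\rho_k\circ\vartheta_\sigma$. For this stopping time, the
computation just made shows that the expectation on the left of
\eqref{eq:restart} equals
\[
\E_0\Big[e^{-\lambda\sigma}\min_{k\le K}F(\Phi_\sigma,\rho_k)\Big].
\]
The minimum lies in $[-1/c,0]$ and decreases to $V(\Phi_\sigma)$ as $K\to\infty$.
Bounded convergence proves ``$\le$''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tau$ be any optimal time; there is one by Lemma~\ref{lem:exist}. No later
time does better, so \eqref{eq:restart} with $\sigma=\tau$ gives
$\E_0[e^{-\lambda\tau}V(\Phi_\tau)]\ge0$. Since $V\le0$, it follows that
$\Phi_\tau\in\Gamma$ almost surely on $\{\tau<\infty\}$. Thus $\tau\ge\tau^*$
almost surely.

For $\sigma=\tau^*$, the right side of \eqref{eq:restart} is zero. Therefore
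\[
F(\phi,\tau^*)\le F(\phi,\tau\vee\tau^*)=F(\phi,\tau)=V(\phi).\qedhere
\]
\end{proof}

\subsection{The Value Function and the Boundary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $V$, only lower semicontinuity remains to be shown after \eqref{eq:affine}.
Let $0<\eps<1$. Every $\psi\in\R_+^2$ close enough to $\phi$ satisfies
$\psi\ge(1-\eps)\phi$. By monotonicity and concavity,
\[
V(\psi)\ge(1-\eps)V(\phi)+\eps V(0)\ge V(\phi)-\eps/c .
\]

Put $\gamma(u)=\min\{v\ge0:(u,v)\in\Gamma\}$. Lemma~\ref{lem:bounds} gives the
stated bounds. Since $\Gamma$ is closed and convex and
$\Gamma+\R_+^2\subset\Gamma$, it is the epigraph of $\gamma$, and $\gamma$ is lower
semicontinuous, convex and nonincreasing. Convexity gives continuity on
$(0,\infty)$, and the other two properties give continuity at $0$.
\end{proof}

\subsection{Computing the Value Function}

The approximation scheme from which the proof in \cite{BP} starts is now a
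consequence of Lemma~\ref{lem:restart}. Let
$V_n(\phi)=\inf_{\tau\le\sigma_n}F(\phi,\tau)$, so that $V_0=0$. For a nonpositive
Borel function $w$, let
\[
Jw(\phi)=\inf_{t\in[0,\infty]}\Big\{F(\phi,t\wedge\sigma_1)
+\E_0\big[1_{\{\sigma_1\le t\}}e^{-\lambda\sigma_1}w(\Phi_{\sigma_1})\big]\Big\}.
\]

\begin{proposition}
We have $V_{n+1}=JV_n$ and
$0\le V_n-V\le c^{-1}\big(\mu/(\lambda+\mu)\big)^n$. Moreover, $V$ is the largest
nonpositive Borel solution of $w=Jw$.
\end{proposition}

\begin{proof}
Consider the stopping times with a given value $t$ in \eqref{eq:first}. To
minimize over them, apply Lemma~\ref{lem:restart} with $\sigma=\sigma_1$ on
$\{\sigma_1\le t\}$ and $\sigma=\infty$ elsewhere. The result is the expression in
braces with $w=V$, and minimizing over $t$ gives $V=JV$. The lemma and its proof
remain valid with $V_n$ in place of $V$ if $\tau$ may not exceed the time of the
$n$th claim after $\sigma$. So the same argument gives $V_{n+1}=JV_n$.

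Since $g\ge-\lambda/c$, we have
$F(\phi,\tau)\ge F(\phi,\tau\wedge\sigma_n)-c^{-1}\E_0e^{-\lambda\sigma_n}$. This
gives the error bound, as in \cite{BDK,BP}. Finally, $J$ preserves order, so
$w=Jw\le0$ implies $w\le V_n$ for all $n$, and hence $w\le V$.
\end{proof}

\section{Conclusion}

For the compound Poisson disorder problem with an exponential prior, a linear
delay cost and two possible new rates, the optimality of the entrance time
$\tau^*$ follows from the inequality \eqref{eq:sub} and two restarts. The
convexity of the stopping region comes from the affine dependence of the odds on
their initial value. The straight-line rule is optimal from every initial state
exactly when no claim can lower the odds and neither new rate exceeds
$\mu+\lambda+c$. When some claim sizes count as evidence against a change, the
insurer may do better by waiting beyond that line before revising the premium.

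\end{document}
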